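# Local SGD beyond Near-Quadratic Problems: The Zygmund Seminorm Determines the Cost of Local Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local SGD saves communication by letting each device take several steps between averagings. On quadratic objectives these local steps cost nothing. Sadchikov et al. showed that they cost little when the objective is a quadratic plus an $\varepsilon L$-smooth convex remainder. We ask the converse: if local steps are cheap, must the objective be nearly quadratic? It need not be. For every smooth convex objective, the gradient error caused by local steps, in the worst case over linear perturbations and noise, is determined up to absolute constants by the *Zygmund seminorm* $\eta$ of the gradient. This seminorm never exceeds $\varepsilon L$, and it can be arbitrarily small when $\varepsilon=1$. We replace $\varepsilon L$ in the known convergence rates by $\min\{\varepsilon L,\eta\ln(1+\eta/\mu)\}$, with an analogous result for $\mu=0$, and prove that the logarithm is necessary. Finally, cheap local steps force uniform closeness to a quadratic only up to a factor logarithmic in the dimension, which squared $\ell_p$ norms attain.

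## 1 Introduction

Communication is often the main expense in distributed training. Local SGD [8,11] reduces it by running SGD independently on $M$ devices and averaging their points once every $H$ iterations. Between averagings the devices move apart, so the average of their gradients differs from the gradient at their average. This adds a *drift term* to the convergence rate.

For a quadratic objective and identically distributed data, the gradient commutes with averaging and there is no drift term [13]. It is therefore natural to bound the drift by a distance to the quadratics. Yuan and Ma [14] used the Lipschitz constant of the Hessian. Sadchikov, Chezhegov, Beznosikov and Gasnikov [10] introduced *approximate quadraticity*: $F=Q+R$, where $Q$ is a convex quadratic and $R$ is convex and $\varepsilon L$-smooth. They showed that $\varepsilon L$ can replace the smoothness constant $L$ in the drift term. They also observed that $\varepsilon$ does not decrease near the minimizer of the standard hard instance [3], and suggested this as an explanation of its hardness.

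These conditions are sufficient for small drift. We ask whether approximate quadraticity is also necessary and, if it is not, which property of the objective is. The answer is given by

$$
\eta(F):=\sup_{x,\ h\ne0}\frac{\|\nabla F(x+h)+\nabla F(x-h)-2\nabla F(x)\|}{\|h\|},\tag{1}
$$

the seminorm of $\nabla F$ in the class of Zygmund [15]. It measures how far the gradient is from commuting with the average of two points. Our results are the following.

- **(a)** For each individual objective and each $H\ge2$, the cost of local steps lies between $\eta(F)/46$ and $\eta(F)$, whatever the dimension and the condition number (Theorem 1).
- **(b)** We strengthen all three convergence theorems of [10] by replacing $\varepsilon L$ with a quantity that is never larger and can be arbitrarily smaller (Theorem 2).
- **(c)** We prove a matching lower bound on the new drift term, including its logarithm (Theorem 3).
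- **(d)** We exhibit objectives with $\varepsilon=1$ and arbitrarily cheap local steps, and determine how far from all quadratics such objectives can be (Theorem 4).

**Table 1.** Drift terms of Local SGD under bounded variance.

| Reference | Extra parameters | $\mu>0$ | $\mu=0$ |
|---|---|---|---|
| Woodworth et al. [13] | none | $\frac{L\sigma^2}{\mu^2TK}$ | $\left(\frac{L\sigma^2D^4}{TK}\right)^{1/3}$ |
| Yuan and Ma [14] | $L_2$ | $\frac{L_2^2\sigma^4}{\mu^5T^2K^2}$ | $\left(\frac{L_2\sigma^2D^5}{TK}\right)^{1/3}$ |
| Sadchikov et al. [10] | $\varepsilon$ | $\frac{\varepsilon L\sigma^2}{\mu^2TK}$ | $\left(\frac{\varepsilon L\sigma^2D^4}{TK}\right)^{1/3}$ |
| **This work** | $\varepsilon,\eta$ | $\frac{\Lambda_*\sigma^2}{\mu^2TK}$ | $\left(\frac{\Lambda_*\sigma^2D^4}{TK}\right)^{1/3}$ |

Here $K$ is the number of rounds, $T=KH$, and $D$ is the initial distance to a minimizer. The quantity $\Lambda_*\le\varepsilon L$ is defined in (4). The second row assumes an $L_2$-Lipschitz Hessian and bounded fourth moments of the noise. Logarithms caused by stepsize tuning are omitted.

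## 2 Related work

Rates for smooth convex objectives were established in [11,6,13], and Glasgow et al. [3] proved a matching lower bound with a piecewise quadratic function. Mangold et al. [7] expand the bias of the method under higher-order smoothness. Patel et al. [9] give recent bounds for heterogeneous clients, in which the noise part of the drift still depends on the full smoothness constant.

Apart from [10], the closest work is that of Wang et al. [12]. They assume that the gap between the average gradient and the gradient at the average is at most $L_h$ times the standard deviation of the $M$ local points, and they derive upper bounds proportional to $L_h^2$. Our Lemma 3 deduces their assumption from the two-point condition (1), with a constant independent of $M$ and the dimension. Given that lemma, the upper half of Theorem 1 follows their line of argument. To our knowledge, the converse for every objective and the sharp dependence on $\eta$ in function values are new.

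We also borrow from approximation theory and Banach space theory. Lemma 3 is in the spirit of results of Kalton [4] and of Brudnyi and Kalton [2] on approximately linear maps. The last step in the proof of Theorem 1 is an inverse-theorem argument of Berens–Lorentz type [1]. Theorem 4(a) uses the dimension-dependent Whitney inequality of [2]. The example in Theorem 4(b) is modelled on the Kalton–Peck map [5].

## 3 Problem formulation

We minimize $F:\mathbb R^d\to\mathbb R$ using $M$ devices with identically distributed data. Throughout, $H\ge2$ and $T=KH$.

**Algorithm 1 (Local SGD).** *Input:* a common starting point $x_0^m=x_0$, a stepsize $\gamma>0$, and integers $K,H$. For $t=0,\dots,T-1$:

1. Each device obtains a stochastic gradient $\nabla F(x_t^m)+\xi_t^m$.
2. Each device sets $x_{t+1}^m=x_t^m-\gamma(\nabla F(x_t^m)+\xi_t^m)$.
3. If $H$ divides $t+1$, all the points $x_{t+1}^m$ are replaced by their average.

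We write $\bar x_t=\frac1M\sum_mx_t^m$. When $F$ has a minimizer $x_*$, we put $F_*=F(x_*)$ and $D=\|x_0-x_*\|$. Unmarked norms are Euclidean, and $c,C$ denote positive absolute constants.

## 4 Settings and Notation

**Assumption 1 (Objective).** The function $F$ is $L$-smooth and $\mu$-strongly convex, with $\mu\ge0$. It can be written as $Q+R$, where $Q$ is a convex quadratic and $R$ is convex and $\varepsilon L$-smooth. Moreover, $\eta(F)\le\eta$, where $0<\eta\le\varepsilon L\le L$.

The decomposition is that of [10], and it always exists with $\varepsilon=1$. The last condition loses no generality, by the following fact.

**Proposition 1.** *The decomposition in Assumption 1 implies $\eta(F)\le\varepsilon L$.*

*Proof.* The map $x\mapsto x-\frac2{\varepsilon L}\nabla R(x)$ is $1$-Lipschitz (Appendix B). So $\nabla F$ is the sum of an affine map and an $\frac{\varepsilon L}2$-Lipschitz map. The affine map cancels in (1). ∎

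Thus the choice $\eta=\varepsilon L$ covers the whole class of [10]. Our rates involve the non-increasing function

$$
\Lambda(\nu):=\min\Big\{\varepsilon L,\ \eta\ln\Big(1+\frac\eta\nu\Big)\Big\},\qquad\nu>0.\tag{2}
$$

**Assumption 2 (Stochastic oracle).** Given the past, $\xi_t^1,\dots,\xi_t^M$ are independent and have mean zero. Their conditional second moments satisfy $\mathbb E_t\|\xi_t^m\|^2\le\sigma^2+\rho\|\nabla F(x_t^m)\|^2$.

To state a converse, we need to measure the cost of local steps on a single objective. The drift can vanish by accident, for instance when both $F$ and the noise are symmetric about the minimizer. We therefore consider $F$ together with its *tilts* $F_b(x)=F(x)-\langle b,x\rangle$. Tilting moves the minimizer and preserves $L$, $\mu$, $\varepsilon$ and $\eta(F)$.

**Definition 1 (Cost of local steps).** Let $F$ be convex and $L$-smooth. Then $\beta_H(F)$ is the least $\beta\ge0$ such that Algorithm 1, applied to $F_b$, satisfies

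$$
\limsup_{K\to\infty}\ \limsup_{M\to\infty}\ \frac1T\sum_{t<T}\mathbb E\|\nabla F_b(\bar x_t)\|^2\le\beta^2\gamma^2\sigma^2(H-1)
$$

for every tilt that is bounded below, every $x_0$, every $\gamma\le1/L$, every $\sigma$, and every oracle satisfying Assumption 2 with $\rho=0$.

The left side is the error that neither more rounds nor more devices remove. It is zero if the devices communicate at every step.

## 5 Convergence Analysis

We first identify the cost of local steps for every objective.

**Theorem 1 (Characterization).** *For every convex $L$-smooth $F:\mathbb R^d\to\mathbb R$ and every $H\ge2$,*

$$
\frac{\eta(F)}{46}\le\beta_H(F)\le\eta(F).
$$

*The lower bound holds even if Definition 1 is restricted to additive Gaussian noise of rank one.*

*Remark 1.* Any quantity that is invariant under tilts and bounds the error in Definition 1 is therefore at least $\eta(F)/46$, on every objective. The theorem also shows that the cost for $H=2$ determines the cost for all $H$ up to a constant.

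Next we bound function values. Let $\tilde x_T$ be the average of $\bar x_0,\dots,\bar x_{T-1}$ with weights $w_t=(1-\gamma\mu/2)^{-(t+1)}$. In the degenerate case $\gamma T<1/L$, put $\tilde x_T=x_0$.

**Theorem 2 (Convergence with $\mu\ge0$ and $\rho\ge0$).** *Let Assumptions 1 and 2 hold, and let $F$ have a minimizer. Put $\nu=\mu+\frac1{\gamma T}$, and suppose that $\gamma\le\frac1{8(1+2\rho)L}$ and $72\rho L\Lambda(\nu)H\gamma^2\le1$. Then*

$$
\mathbb EF(\tilde x_T)-F_*\le\frac{3D^2}{\gamma T}e^{-\gamma\mu T/4}+\frac{6\gamma\sigma^2}M+25\,\Lambda(\nu)\gamma^2\sigma^2(H-1).\tag{3}
$$

*For $\sigma,D>0$, define*

$$
\Lambda_*=\min\{\varepsilon L,\ \eta\ln(1+y)\},\qquad
y=\begin{cases}\eta/\mu,&\mu>0,\\ \big(\eta D\sqrt{TK}/\sigma\big)^{1/2},&\mu=0,\end{cases}\tag{4}
$$

*and $\hat L=8(1+2\rho)L+\sqrt{96\rho L\Lambda_*H}$. A suitable stepsize gives the following rates.*

*(a) If $\mu>0$, then with $\ell=\ln(e+\mu^2D^2MT/\sigma^2)$,*

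$$
\mathbb EF(\tilde x_T)-F_*=\mathcal O\Big(\frac{\hat LD^2}Te^{-\mu T/(4\hat L)}+\frac{\ell\,\sigma^2}{\mu MT}+\frac{\ell^2\Lambda_*\sigma^2}{\mu^2TK}\Big).
$$

*(b) If $\mu=0$, then*

$$
\mathbb EF(\tilde x_T)-F_*=\mathcal O\Big(\frac{\hat LD^2}T+\frac{\sigma D}{\sqrt{MT}}+\Big(\frac{\Lambda_*\sigma^2D^4}{TK}\Big)^{1/3}\Big).
$$

*Remark 2.* Since $\Lambda_*\le\varepsilon L$, this recovers Theorems 1–3 of [10], up to absolute constants (also in the exponent) and powers of $\ell$. For $\mu>0$, the number of rounds needed to bring the drift term down to the statistical term falls from $\tilde{\mathcal O}(1+M\varepsilon L/\mu)$ to $\tilde{\mathcal O}(1+M\Lambda_*/\mu)$.

*Remark 3.* Treating the drift as an arbitrary gradient error, which is all that the assumption of [12] directly provides, gives $\eta^2/\mu$ in place of $\eta\ln(1+\eta/\mu)$. The two have the same order when $\eta\le\mu$. For $\eta\gg\mu$, our improvement uses that the error is the gradient of a function of logarithmic growth (Lemma 4).

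The function (2), including its logarithm, cannot be improved.

**Theorem 3 (Lower bound).** *Fix $0<\eta\le\varepsilon L\le L$, $\mu\ge0$, $\sigma,\gamma>0$, $M\ge1$, $H\ge2$ and $K\ge8$. Put $\nu=\mu+\frac1{\gamma T}$.*

*(a) If $\nu\le L/2$ and $\gamma\mu H\le1/8$, there is a problem on $\mathbb R^2$ satisfying Assumption 1, with additive Gaussian noise of variance $\sigma^2$ and $x_0=x_*$, for which*

$$
\mathbb EF(\tilde x_T)-F_*\ge c\min\{\Lambda(\nu)\gamma^2\sigma^2H,\ \gamma\sigma^2\}.
$$

*(b) If $\mu=0$, then for every $D>0$ there is a problem on $\mathbb R^3$ satisfying Assumption 1, with the same noise and $\|x_0-x_*\|=D$, for which*

$$
\mathbb EF(\tilde x_T)-F_*\ge c\min\Big\{LD^2,\ \frac{\sigma D}{\sqrt T},\ \Big(\frac{\Lambda_*\sigma^2D^4}{TK}\Big)^{1/3}\Big\}.
$$

*Remark 4.* The terms $\gamma\sigma^2$ and $\sigma D/\sqrt T$ are the noise terms of SGD on one device, and $LD^2$ bounds the error of $x_0$. So the drift terms of (3) and of Theorem 2(b) are matched whenever they improve on these baselines. Part (b) holds for every constant stepsize.

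Finally, we return to approximate quadraticity. Besides $\varepsilon$, we consider a much weaker measure that compares only function values:

$$
\operatorname{dist}(F):=\sup_{a\in\mathbb R^d,\ r>0}\ \frac1{r^2}\ \inf_{\deg P\le2}\ \max_{\|x-a\|\le r}|F(x)-P(x)|.
$$

Linearizing $R$ at $a$ shows that $\operatorname{dist}(F)\le\varepsilon L/2$.

**Theorem 4 (Distance to the quadratics).**

*(a) Every smooth convex $F$ on $\mathbb R^d$ satisfies $\operatorname{dist}(F)\le C\ln(d+1)\,\beta_H(F)$.*

*(b) Let $d\ge2$, $2<p\le3$ and $G_p(x)=\frac12\|x\|_p^2$. Its best smoothness constant $L$ lies in $[1,2]$. Every decomposition of $G_p$ has $\varepsilon=1$, even on an arbitrarily small ball around the minimizer. Nevertheless,*

$$
\beta_H(G_p)\le\eta(G_p)\le8(p-2).
$$

*(c) If $d\ge3$ and $p=2+1/\ln d$, then $\beta_H(G_p)\le8/\ln d$ and $\operatorname{dist}(G_p)\ge1/15$. Hence the factor $\ln(d+1)$ in (a) has the optimal order.*

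## 6 Discussion

The parameter $\varepsilon$ is large as soon as the curvature takes very different values somewhere. The seminorm (1) is large only if the average curvature differs between two *adjacent* segments of equal length. The hard function discussed in [10], equal to $x^2/5$ for $x<0$ and to $x^2$ for $x\ge0$, has a jump in curvature, and for it $\eta(F)=8/5$. The curvature of $G_p$ changes by a comparable amount, but gradually over many scales. For both functions, $\varepsilon$ stays constant as one approaches the minimizer. This property alone therefore does not make a problem hard for Local SGD.

As an example, take $F(x)=G_p(x)+\frac\mu2\|x\|^2-\langle b,x\rangle$. Its Hessian is discontinuous at the origin, so [14] does not apply. Its Hessians at the basis vectors $e_1$ and $e_2$ differ by a matrix of norm one, so $\varepsilon L\ge1$. Thus [10] gives the same order as the general smooth theory, however close $p$ is to $2$. Theorem 2 gives

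$$
\Lambda_*\le8(p-2)\ln\Big(1+\frac{8(p-2)}\mu\Big),
$$

which tends to zero as $p\to2$, uniformly in the dimension.

Our results have three limits. Theorem 1 is exact for each objective in gradient norm, whereas the bounds on function values are sharp over the class. Theorem 3 concerns constant stepsizes, and its instance may depend on the stepsize. Lastly, (1) is a supremum over all scales, so it does not capture the faster decay that a Lipschitz Hessian provides when $\gamma\sigma\sqrt H$ is small.

## References

1. Berens, H., Lorentz, G.G.: Inverse theorems for Bernstein polynomials. Indiana Univ. Math. J. **21**, 693–708 (1972)
2. Brudnyi, Y.A., Kalton, N.J.: Polynomial approximation on convex subsets of $\mathbb R^n$. Constr. Approx. **16**, 161–199 (2000). arXiv:math/9910160
3. Glasgow, M.R., Yuan, H., Ma, T.: Sharp bounds for federated averaging (Local SGD) and continuous perspective. AISTATS (2022)
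4. Kalton, N.J.: The three space problem for locally bounded F-spaces. Compositio Math. **37**, 243–276 (1978)
5. Kalton, N.J., Peck, N.T.: Twisted sums of sequence spaces and the three space problem. Trans. Amer. Math. Soc. **255**, 1–30 (1979)
6. Khaled, A., Mishchenko, K., Richtárik, P.: Tighter theory for Local SGD on identical and heterogeneous data. AISTATS (2020)
7. Mangold, P., Durmus, A., Dieuleveut, A., Samsonov, S., Moulines, E.: Refined analysis of federated averaging and federated Richardson–Romberg. arXiv:2412.01389 (2024)
8. McMahan, B., Moore, E., Ramage, D., Hampson, S., Agüera y Arcas, B.: Communication-efficient learning of deep networks from decentralized data. AISTATS (2017)
9. Patel, K.K., Islamov, R., Stich, S.U., Lucchi, A., Gorbunov, E., Wang, L.: What's in a smoothness constant? Tighter rates for Local SGD with bounded second-order heterogeneity. arXiv:2607.14731 (2026)
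10. Sadchikov, A., Chezhegov, S., Beznosikov, A., Gasnikov, A.: Local SGD for near-quadratic problems: improving convergence under unconstrained noise conditions. arXiv:2409.10478 (2024)
11. Stich, S.U.: Local SGD converges fast and communicates little. arXiv:1805.09767 (2018)
12. Wang, J., Wang, S., Chen, R.-R., Ji, M.: A new theoretical perspective on data heterogeneity in federated optimization. ICML (2024). arXiv:2407.15567
13. Woodworth, B., Patel, K.K., Stich, S., Dai, Z., Bullins, B., McMahan, B., Shamir, O., Srebro, N.: Is Local SGD better than minibatch SGD? ICML (2020)
14. Yuan, H., Ma, T.: Federated accelerated stochastic gradient descent. NeurIPS (2020)
15. Zygmund, A.: Smooth functions. Duke Math. J. **12**, 47–76 (1945)

## A Notation

| Symbol | Meaning |
|---|---|
| $g_t^m,\ \bar g_t$ | $\nabla F(x_t^m)$ and its average over the devices |
| $V_t$ | $\frac1M\sum_m\lVert x_t^m-\bar x_t\rVert^2$ |
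| $W_t$ | $\frac1M\sum_m\lVert g_t^m-\bar g_t\rVert^2$ |
| $\Sigma_t$ | $\sigma^2+\rho\lVert\bar g_t\rVert^2+\rho W_t$ |
| $r_t,\ \Delta_t$ | $\lVert\bar x_t-x_*\rVert$ and $F(\bar x_t)-F_*$ |
| $k_t$ | $t\bmod H$ |

Note that $V_t=0$ when $k_t=0$. Assumption 2 gives $\frac1M\sum_m\mathbb E_t\|\xi_t^m\|^2\le\Sigma_t$.

## B Basic facts

If $f$ is $L$-smooth and $\mu$-strongly convex with $\mu\ge0$, then $\|\nabla f(x)\|^2\le2L(f(x)-\inf f)$ and

$$
\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\max\Big\{\mu\|x-y\|^2,\ \frac1L\|\nabla f(x)-\nabla f(y)\|^2\Big\}.\tag{5}
$$

In particular, $x\mapsto x-\gamma\nabla f(x)$ is $1$-Lipschitz for $0\le\gamma\le2/L$.

**Lemma 1 (Paley–Zygmund).** *If $Y\ge0$ and $0<\mathbb EY^2<\infty$, then $\mathbb P(Y\ge\frac12\mathbb EY)\ge(\mathbb EY)^2/(4\mathbb EY^2)$.*

**Lemma 2 (Brudnyi–Kalton [2, Section 4]).** *For every continuous $f$ on a closed Euclidean ball $B\subset\mathbb R^d$, there is a polynomial $P$ of degree at most two such that*

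$$
\max_B|f-P|\le C\ln(d+1)\sup_{x,\,x+3h\in B}|f(x+3h)-3f(x+2h)+3f(x+h)-f(x)|.
$$

## C Descent lemmas

The first lemma passes from two points to an arbitrary distribution.

**Lemma 3.** *Let $F$ be $L$-smooth, and let $X$ be a random vector with $V=\mathbb E\|X-\mathbb EX\|^2<\infty$. Then*

$$
\|\mathbb E\nabla F(X)-\nabla F(\mathbb EX)\|^2\le\tfrac32\,\eta(F)^2V.
$$

*Proof.* Let $X_n$ be the mean of $n$ independent copies of $X$, and let $X_n'$ be an independent copy of $X_n$. Their midpoint has the law of $X_{2n}$. Applying (1) at this midpoint, with $h=(X_n-X_n')/2$, gives

$$
\|\mathbb E\nabla F(X_n)-\mathbb E\nabla F(X_{2n})\|\le\frac{\eta(F)}4\mathbb E\|X_n-X_n'\|\le\frac{\eta(F)}4\sqrt{\frac{2V}n}.
$$

Since $\nabla F$ is Lipschitz, $\mathbb E\nabla F(X_n)\to\nabla F(\mathbb EX)$. Summing over $n=1,2,4,\dots$ bounds the norm in the statement by $\frac{1+\sqrt2}2\eta(F)\sqrt V$. Finally, $\big(\frac{1+\sqrt2}2\big)^2\le\frac32$. ∎

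For a centred random vector $U$, let $J_U(x)=\mathbb EF(x+U)-F(x)$. This function is constant when $F$ is quadratic. The next lemma bounds its variation in general.

**Lemma 4.** *Let Assumption 1 hold, and let $U$ be centred and finitely supported, with $V=\mathbb E\|U\|^2$. For all $x,x'$ and all $\nu>0$,*

$$
J_U(x')-J_U(x)\le3\Lambda(\nu)V+\frac\nu4\|x-x'\|^2.
$$

*Proof.* The contribution of $Q$ to $J_U$ is constant, and that of $R$ lies in $[0,\varepsilon LV/2]$. This proves the claim when $\Lambda(\nu)=\varepsilon L$.

For the other bound, we use the identity

$$
\begin{aligned}
&F(x+2u)-4F(x+u)+3F(x)+2\langle\nabla F(x),u\rangle\\
&\qquad=2\int_0^1\langle\nabla F(x+2tu)-2\nabla F(x+tu)+\nabla F(x),u\rangle\,dt.
\end{aligned}
$$

By (1), the right side is at most $\eta\|u\|^2$ in absolute value. Taking $u=U$ and averaging gives $|J_{2U}-4J_U|\le\eta V$ everywhere. Apply this to $U,2U,\dots,2^{k-1}U$ and telescope:

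$$
|4^{-k}J_{2^kU}-J_U|\le k\eta V/4\qquad(k=0,1,\dots).
$$

By Lemma 3, $\|\nabla J_{2^kU}\|\le\sqrt{3/2}\,2^k\eta\sqrt V$ everywhere. With $z=\eta/\nu$, Young's inequality now gives

$$
\begin{aligned}
J_U(x')-J_U(x)&\le\frac{k\eta V}2+\sqrt{3/2}\;2^{-k}\eta\sqrt V\,\|x-x'\|\\
&\le\eta V\Big(\frac k2+\frac{3z}{2\cdot4^k}\Big)+\frac\nu4\|x-x'\|^2.
\end{aligned}
$$

If $z\le1$, take $k=0$. The bracket is then $3z/2\le3\ln(1+z)$. If $z>1$, take $k=\lceil\log_4z\rceil$. The bracket is then at most $2+\frac12\log_4z\le3\ln(2\sqrt z)\le3\ln(1+z)$. ∎

**Lemma 5.** *Let Assumptions 1 and 2 hold, and let $F$ have a minimizer. For every $\nu>0$,*

$$
\mathbb E_tr_{t+1}^2\le\Big(1-\gamma\mu+\frac{\gamma\nu}2\Big)r_t^2-2\gamma\Delta_t+6\gamma\Lambda(\nu)V_t+\gamma^2\|\bar g_t\|^2+\frac{\gamma^2\Sigma_t}M,\tag{6}
$$

$$
\|\bar g_t\|^2\le4L\Delta_t+3\eta^2V_t.\tag{7}
$$

*Proof.* Condition on the past, and let $U$ be uniform on the $M$ vectors $x_t^m-\bar x_t$. The function $F+J_U$ is an average of translates of $F$. It is therefore $\mu$-strongly convex, and its gradient at $\bar x_t$ is $\bar g_t$. By Lemma 4,

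$$
\langle\bar g_t,\bar x_t-x_*\rangle\ge\Delta_t+\frac\mu2r_t^2+J_U(\bar x_t)-J_U(x_*)\ge\Delta_t+\Big(\frac\mu2-\frac\nu4\Big)r_t^2-3\Lambda(\nu)V_t.
$$

Independence of the noises gives $\mathbb E_tr_{t+1}^2\le\|\bar x_t-x_*-\gamma\bar g_t\|^2+\gamma^2\Sigma_t/M$. Expanding the square proves (6). For (7), write $\|\bar g_t\|^2\le2\|\nabla F(\bar x_t)\|^2+2\|\bar g_t-\nabla F(\bar x_t)\|^2$ and apply Lemma 3. ∎

## D Variance lemma

The following is a variant of the standard consensus estimate [6,10].

**Lemma 6.** *Let $F$ be $L$-smooth and $\mu$-strongly convex with $\mu\ge0$. Under Assumption 2,*

$$
\mathbb E_tV_{t+1}\le(1-\gamma\mu)V_t-\Big(\frac\gamma L-\gamma^2\Big)W_t+\gamma^2\Sigma_t.\tag{8}
$$

*If $\rho=0$ and $\gamma\le1/L$, then $\mathbb EV_t\le k_t\gamma^2\sigma^2$.*

*Proof.* Averaging can only decrease $V_{t+1}$, so it suffices to consider the points before averaging. Expanding the square gives $\mathbb E_tV_{t+1}\le V_t-2\gamma I_t+\gamma^2W_t+\gamma^2\Sigma_t$, where

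$$
I_t=\frac1M\sum_m\langle x_t^m-\bar x_t,g_t^m-\bar g_t\rangle=\frac1{2M^2}\sum_{m,n}\langle x_t^m-x_t^n,g_t^m-g_t^n\rangle.
$$

By (5), $I_t\ge\mu V_t$ and $I_t\ge W_t/L$. Using each bound once proves (8). The last claim follows by iterating (8) from the start of the round. ∎

## E Proof of Theorem 1

In this proof, $\eta=\eta(F)$ and $\beta=\beta_H(F)$. By Proposition 1, $\eta\le L<\infty$.

**Upper bound.** Run the method on $F_b$. Smoothness and $\gamma\le1/L$ give

$$
\begin{aligned}
\mathbb E_tF_b(\bar x_{t+1})&\le F_b(\bar x_t)-\gamma\langle\nabla F_b(\bar x_t),\bar g_t\rangle+\frac\gamma2\|\bar g_t\|^2+\frac{L\gamma^2\sigma^2}{2M}\\
&=F_b(\bar x_t)-\frac\gamma2\|\nabla F_b(\bar x_t)\|^2+\frac\gamma2\|\bar g_t-\nabla F_b(\bar x_t)\|^2+\frac{L\gamma^2\sigma^2}{2M}.
\end{aligned}
$$

Apply Lemmas 3 and 6 and sum over $t$. The mean of $k_t$ is $(H-1)/2$, so

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla F_b(\bar x_t)\|^2\le\frac{2(F_b(x_0)-\inf F_b)}{\gamma T}+\frac{L\gamma\sigma^2}M+\frac34\eta^2\gamma^2\sigma^2(H-1).
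$$

Hence $\beta\le\eta$.

**Lower bound, step 1: a tilt that holds the method at a given point.** Fix $x\in\mathbb R^d$, a unit vector $u$, and $a>0$. Let $\gamma\le1/(2LH)$ and $\sigma=a/\gamma$. With independent standard Gaussians $Z_t$, consider the trajectory of one device on $F_b$:

$$
y_0=x,\qquad y_{t+1}=y_t-\gamma(\nabla F(y_t)-b)+aZ_tu.
$$

Define $\Phi(b)=\frac1H\sum_{t<H}\mathbb E\nabla F(y_t)$. Gradient steps are $1$-Lipschitz, so $\|y_t(b)-y_t(b')\|\le\gamma t\|b-b'\|$. Therefore $\Phi$ is $\frac12$-Lipschitz. It has a fixed point $b_\gamma$, and $\|b_\gamma\|\le2\|\Phi(0)\|$.

Take $b=b_\gamma$. Summing the recursion gives $\mathbb Ey_H=x$. This tilt is bounded below, because averaging the tangent planes of $F$ at the points $y_t$ gives an affine minorant of $F$ with slope $b_\gamma$.

Run Algorithm 1 on this tilt from $x$, with the same Gaussian noise. In round $k$, couple each device to a copy of $(y_t)$ driven by that device's noise. Until the next averaging, their distance is at most $\|\bar x_{kH}-x\|$. So for $0\le t\le H$,

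$$
\mathbb E\|\bar x_{kH+t}-\mathbb Ey_t\|^2\le2\,\mathbb E\|\bar x_{kH}-x\|^2+\frac2M\mathbb E\|y_t-\mathbb Ey_t\|^2.
$$

Since $\mathbb Ey_H=x$, induction on $k$ shows that $\bar x_{kH+t}\to\mathbb Ey_t$ in mean square as $M\to\infty$. Definition 1 therefore implies

$$
\frac1H\sum_{t<H}\|\nabla F(\mathbb Ey_t)-b_\gamma\|^2\le\beta^2a^2(H-1).
$$

Now let $\gamma\to0$ with $a$ fixed. Since $\nabla F$ has linear growth, induction on $t$ gives $y_t\to x+a(Z_0+\dots+Z_{t-1})u$ in mean square, uniformly for bounded $b$. In particular $\Phi(0)$, and hence $b_\gamma$, stays bounded. Passing to the limit in the last inequality and in $b_\gamma=\Phi(b_\gamma)$, we obtain

$$
\Big\|\frac1H\sum_{t<H}\mathbb E\nabla F(x+a\sqrt t\,Zu)-\nabla F(x)\Big\|\le\beta a\sqrt{H-1}\tag{9}
$$

for all $x,u,a$, where $Z$ is standard Gaussian.

**Step 2: from Gaussian averages to second differences.** Let $g(s)=\nabla F(x+su)$ and $g_\tau(s)=\mathbb Eg(s+\tau Z)$. Differentiate the Gaussian density twice, and use symmetry and $\mathbb E(Z^2-1)=0$. This gives

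$$
g_\tau''(s)=\frac1{2\tau^2}\mathbb E\Big[(Z^2-1)\big(g(s+\tau Z)+g(s-\tau Z)-2g(s)\big)\Big].
$$

By (1) and the Cauchy–Schwarz inequality, $\|g_\tau''\|\le\eta/(\sqrt2\,\tau)$.

Put $\omega=a\sqrt{H-1}$ and $\hat g=\frac1{H-1}\sum_{t=1}^{H-1}g_{a\sqrt t}$. Inequality (9), applied at every point of the line, and the bound $\sum_{t=1}^{H-1}t^{-1/2}\le2\sqrt{H-1}$ give

$$
\sup_s\|\hat g(s)-g(s)\|\le\frac H{H-1}\beta\omega\le2\beta\omega,\qquad\sup_s\|\hat g''(s)\|\le\frac{\sqrt2\,\eta}\omega.
$$

Consequently, for every $h>0$,

$$
\|g(h)+g(-h)-2g(0)\|\le8\beta\omega+\frac{\sqrt2\,\eta h^2}\omega.
$$

Choose $a$ so that $\omega=2\sqrt2\,h$. Divide by $h$ and take the supremum over $x,u,h$. The result is $\eta\le16\sqrt2\,\beta+\eta/2$, so $\eta\le32\sqrt2\,\beta\le46\beta$. ∎

## F Proof of Theorem 2

**The bound (3).** If $\gamma T<1/L$, the first term of (3) is at least $LD^2/2\ge F(x_0)-F_*$, and we are done. So assume $\gamma T\ge1/L$, which gives $\nu\le2L$. Write $\Lambda=\Lambda(\nu)$. Since $\eta\le\varepsilon L\le L$ and $\ln(1+z)\ge3z/4$ on $[0,\frac12]$,

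$$
\Lambda\ge\frac{3\eta^2}{8L}.\tag{10}
$$

Define

$$
q=\Big(1-\frac{\gamma\mu}2\Big)\Big(1+\frac1T\Big),\qquad a_t=\frac1M+9\gamma\Lambda(H-1-k_t),\qquad\Psi_t=r_t^2+(a_t+9\gamma\Lambda)V_t.
$$

Then $q\ge1-\gamma\mu+\gamma\nu/2$, $q\ge15/16$, and $\Psi_0=D^2$. Also $\Psi_{t+1}=r_{t+1}^2+a_tV_{t+1}$. This holds by definition within a round, and at the end of a round it holds because $V_{t+1}=0$.

Adding (6) to $a_t$ times (8) gives

$$
\begin{aligned}
\mathbb E_t\Psi_{t+1}\le{}&qr_t^2-2\gamma\Delta_t+\big(6\gamma\Lambda+(1-\gamma\mu)a_t\big)V_t+\gamma^2\sigma^2\Big(\frac1M+a_t\Big)\\
&+\gamma^2\Big(1+\frac\rho M+\rho a_t\Big)\|\bar g_t\|^2+\Big[\frac{\gamma^2\rho}M+a_t\Big(\gamma^2(1+\rho)-\frac\gamma L\Big)\Big]W_t.
\end{aligned}
$$

Since $a_t\ge1/M$, the coefficient of $W_t$ is at most $a_t\gamma(\gamma(1+2\rho)-1/L)\le0$. The two stepsize conditions give

$$
\gamma\Big(1+\frac\rho M+\rho a_t\Big)\le\gamma(1+2\rho)+9\rho\Lambda H\gamma^2\le\frac1{4L}.
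$$

By (7) and (10), the term with $\|\bar g_t\|^2$ is thus at most $\gamma\Delta_t+2\gamma\Lambda V_t$. The total coefficient of $V_t$ is then at most $8\gamma\Lambda+(1-\gamma\mu)a_t\le q(a_t+9\gamma\Lambda)$. Hence

$$
\gamma\,\mathbb E\Delta_t\le q\,\mathbb E\Psi_t-\mathbb E\Psi_{t+1}+\gamma E,\qquad E=\frac{2\gamma\sigma^2}M+9\Lambda\gamma^2\sigma^2(H-1).
$$

Multiply by $q^{-(t+1)}$ and sum over $t<T$. Since $w_t/e\le q^{-(t+1)}\le w_t$,

$$
\sum_{t<T}w_t\,\mathbb E\Delta_t\le\frac{eD^2}\gamma+eE\sum_{t<T}w_t.
$$

By the AM–GM inequality, $\sum_tw_t\ge\sum_{t=1}^Te^{\gamma\mu t/2}\ge Te^{\gamma\mu T/4}$. Jensen's inequality now yields (3).

**Case (a).** Here $\Lambda(\nu)\le\Lambda(\mu)=\Lambda_*$, so every $\gamma\le1/\hat L$ is admissible. Take $\gamma=\min\{1/\hat L,\,4\ell/(\mu T)\}$. If the minimum is the first entry, the first term of (3) is the stated exponential term. Otherwise it is at most $\mu D^2e^{-\ell}\le\sigma^2/(\mu MT)$. The other two terms are bounded using $\gamma\le4\ell/(\mu T)$.

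**Case (b).** Put $\nu_0=\big(\Lambda_*\sigma^2/(D^2TK)\big)^{1/3}$, so that $(\eta/\nu_0)^3=y^4\eta/\Lambda_*$. We claim that

$$
\Lambda_*\le\Lambda(\nu_0)\le\tfrac43\Lambda_*.\tag{11}
$$

Since $\Lambda_*\le\eta y$, we have $\eta/\nu_0\ge y$, which gives the left inequality. The right inequality is immediate if $\Lambda_*=\varepsilon L$. Otherwise $\Lambda_*=\eta\ln(1+y)\ge\eta y/(1+y)$, and so

$$
1+\eta/\nu_0\le1+y(1+y)^{1/3}\le(1+y)^{4/3}.
$$

This proves (11). Now take

$$
\gamma=\min\Big\{\frac1{\hat L},\ \frac{D\sqrt M}{\sigma\sqrt T},\ \frac1{\nu_0T}\Big\}.
$$

Then $\nu\ge\nu_0$, so $\Lambda(\nu)\le\frac43\Lambda_*$ and the stepsize is admissible. The right side of (3) is $\mathcal O(\hat LD^2/T+\sigma D/\sqrt{MT}+\nu_0D^2)$, which is the stated rate. ∎

## G Proof of Theorem 3

We add convex functions living at geometrically increasing scales. Their contributions to the drift add up, while the seminorm (1) of their sum stays bounded.

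**Step 1: the building block.** For $z\in\mathbb R^2$, let

$$
\psi(z)=\begin{cases}(3+6\|z\|^2-\|z\|^4)/8,&\|z\|\le1,\\ \|z\|,&\|z\|\ge1,\end{cases}
\qquad\phi(z)=\psi(1+z_1,z_2)-(1+z_1).
$$

The two pieces of $\psi$ agree to second order on the unit circle, and each has bounded third derivatives on its domain. So $\nabla^2\psi$ is $C_1$-Lipschitz for an absolute constant $C_1$. Direct differentiation gives $\|\nabla\psi\|\le1$ and $0\preceq\nabla^2\psi\preceq\frac32I$. Since $\phi$ is convex with $\phi(0)=0$ and $\nabla\phi(0)=0$, we have $\phi\ge0$.

**Step 2: the instance.** Write $\Lambda=\Lambda(\nu)$ and set

$$
\lambda=\min\Big\{\max\{\eta,\Lambda\},\frac1{\gamma H}\Big\},\quad s=\gamma\sigma\sqrt{H-1},\quad A=s\sqrt{1+\frac\lambda\nu},\quad n=1+\Big\lfloor\log_4\Big(1+\frac\lambda\nu\Big)\Big\rfloor.
$$

For $0\le j<n$, put $s_j=2^js$, so that $s\le s_j\le A$. With $c_1=1/(16+4C_1)$, define

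$$
\phi_j(u,v)=s_j^2\,\phi\Big(\frac uA,\frac v{s_j}\Big),\qquad F(u,v)=\frac\nu2u^2+\frac\mu2v^2+\frac{c_1\lambda}n\sum_{j<n}\phi_j(u,v).
$$

The origin is a minimizer, and $F-F_*\ge\nu u^2/2$. The last summand of $F$ is convex and $\lambda/8$-smooth, and $\lambda\le\varepsilon L$. Since $\mu\le\nu\le L/2$, the function $F$ is $\mu$-strongly convex and $L$-smooth.

It remains to bound $\eta(F)$. We have $\nabla\phi_j(x)=s_jB_j\nabla\phi(B_jx/s_j)$, where $B_j=\operatorname{diag}(s_j/A,1)$ has norm one. Therefore

$$
\|\nabla\phi_j(x+h)+\nabla\phi_j(x-h)-2\nabla\phi_j(x)\|\le\min\{4s_j,\ C_1\|h\|^2/s_j\}.
$$

Use the first bound when $s_j\le\|h\|$ and the second otherwise. The two geometric series sum to at most $(8+2C_1)\|h\|$, so $\eta(F)\le\lambda/(2n)$. If $\lambda\le\eta$, this is at most $\eta$. If $\lambda>\eta$, then

$$
\lambda\le\Lambda\le\eta\ln(1+\lambda/\nu)\le\eta n\ln4,
$$

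and again $\eta(F)\le\eta$. Thus Assumption 1 holds.

We start at the origin and use the noise $\xi=(0,\sigma Z)$, with $Z$ standard Gaussian. Note that $\gamma\nu H=\gamma\mu H+1/K\le1/4$.

**Step 3: one local step.** For $u\ge0$, put $P_j=\sqrt{(1+u/A)^2+v^2/s_j^2}\ge1$. Then

$$
\partial_v\phi_j=\frac v{P_j},\qquad-\partial_u\phi_j=\frac{s_j^2}A\Big(1-\frac{1+u/A}{P_j}\Big)=\frac{v^2}{AP_j(P_j+1+u/A)}.
$$

The quantity $-\partial_u\phi_j$ is non-negative and increases with $|v|$. If $u\le A$ and $|v|\le s$, then $P_j\le\sqrt5$, and the last denominator is at most $10A$. So a local step has the form

$$
u^+=(1-\gamma\nu)u+\gamma f(u,v),\qquad v^+=(1-\gamma a(u,v))v-\gamma\sigma Z,
$$

where

$$
f(u,v)\ge\frac{c_1\lambda}{10A}\min\{v^2,s^2\}\,\mathbf 1_{\{u\le A\}},\qquad0\le\gamma a(u,v)\le\gamma(\mu+c_1\lambda)\le\frac1{4H}.\tag{12}
$$

Local steps and averaging both preserve $u\ge0$, so these formulas apply throughout the run.

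**Step 4: the second coordinate spreads out.** Let $(u_t,v_t)$ be the point of the first device. Condition on the state at the start of the current round, and put $S_t=v_{t-k_t}^2+k_t\gamma^2\sigma^2$. In one local step, the conditional moments $m_2,m_4$ of $v$ satisfy

$$
\Big(1-\frac1{2H}\Big)m_2+\gamma^2\sigma^2\le m_2^+\le m_2+\gamma^2\sigma^2,\qquad m_4^+\le m_4+6\gamma^2\sigma^2m_2+3\gamma^4\sigma^4.
$$

By induction and $(1-\frac1{2H})^H\ge\frac12$, at time $t$ we have $S_t/2\le m_2\le S_t$ and $m_4\le3S_t^2$. Lemma 1 then gives

$$
\mathbb P\big(v_t^2\ge k_t\gamma^2\sigma^2/4\big)\ge\frac1{48}.\tag{13}
$$

For $k_t=0$ this is trivially true.

**Step 5: the first coordinate drifts.** Let $p_t=\mathbb Eu_t$. All devices have the same law, so averaging does not change this mean. Markov's inequality gives $\mathbb P(u_t>A)\le p_t/A$. We also have $k_t\gamma^2\sigma^2\le s^2$ and $\lambda s^2/A^2\le\nu$. So (12) and (13) yield

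$$
\mathbb Ef(u_t,v_t)\ge\frac{c_1\lambda k_t\gamma^2\sigma^2}{40A}\Big(\frac1{48}-\frac{p_t}A\Big)\ge\frac{c_1\lambda k_t\gamma^2\sigma^2}{1920A}-\nu p_t.
$$

Hence

$$
p_{t+1}\ge(1-2\gamma\nu)p_t+\frac{c_1\lambda\gamma^3\sigma^2}{1920A}k_t.
$$

Let $T_0$ be the largest multiple of $H$ not exceeding $1/(4\gamma\nu)$. Since $H\le1/(4\gamma\nu)\le T/4$, we have $1/(8\gamma\nu)\le T_0\le T/4$. Moreover, $(1-2\gamma\nu)^{T_0}\ge\frac12$, and the values $k_t$ sum to $T_0(H-1)/2$ over any $T_0$ consecutive times. For all $t\ge T_0$, unrolling $T_0$ steps therefore gives

$$
p_t\ge\frac{c_1\lambda\gamma^3\sigma^2}{1920A}\cdot\frac{H-1}{32\gamma\nu}=c_2\frac{\lambda s^2}{\nu A},\qquad c_2=\frac{c_1}{61440}.
$$

The weights $w_t$ are non-decreasing, so these times carry at least $3/4$ of the total weight. By Jensen's inequality,

$$
\mathbb EF(\tilde x_T)-F_*\ge\frac\nu2\Big(\frac{3c_2\lambda s^2}{4\nu A}\Big)^2=\frac{9c_2^2}{32}\cdot\frac{\lambda^2}{\nu+\lambda}\,s^2.
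$$

If $\lambda=1/(\gamma H)$, then $\lambda\ge\nu$ and $\lambda^2/(\nu+\lambda)\ge1/(2\gamma H)$. Otherwise $\lambda\ge\Lambda$ and $\lambda^2/\nu\ge\eta^2/\nu\ge\Lambda$, so $\lambda^2/(\nu+\lambda)\ge\Lambda/2$. Since $s^2\ge\gamma^2\sigma^2H/2$, part (a) follows.

**Step 6: part (b).** Now $\nu=1/(\gamma T)$. Introduce a noiseless third coordinate $w$, started at $D$, with objective $\alpha w^2/2$, where $\alpha=\min\{L,\nu/2\}$. Since $\gamma\alpha T\le\frac12$, this coordinate stays at least $D/2$. It contributes an error of at least $\alpha D^2/8$.

If $\nu>L/2$, we use this term alone and obtain $LD^2/32$. Otherwise we add it to the instance of part (a). The error is then at least

$$
c\Big(\nu D^2+\min\Big\{\frac{\Lambda(\nu)\sigma^2}{\nu^2TK},\ \frac{\sigma^2}{\nu T}\Big\}\Big).
$$

If the minimum is its second entry, the sum in parentheses is at least $\sigma D/\sqrt T$. If it is the first entry, the sum is at least $\nu_0D^2$, with $\nu_0$ as in Appendix F. This is clear for $\nu\ge\nu_0$. For $\nu<\nu_0$, it follows from $\Lambda(\nu)\ge\Lambda(\nu_0)\ge\Lambda_*$, by (11). Finally, $\nu_0D^2=(\Lambda_*\sigma^2D^4/(TK))^{1/3}$. ∎

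## H Proof of Theorem 4

**Part (a).** The third difference of $F$ in Lemma 2 equals

$$
\int_0^1\big\langle\nabla F(x+(t+2)h)-2\nabla F(x+(t+1)h)+\nabla F(x+th),\,h\big\rangle\,dt.
$$

On a ball of radius $r$, its absolute value is at most $\eta(F)\|h\|^2\le\eta(F)r^2$. The claim follows from Lemma 2 and Theorem 1.

**Part (b).** Put $\theta=p-2$, and let $\varphi(t)=t|t|^\theta$ act on vectors coordinatewise. For $x\ne0$ and $z=x/\|x\|_p$,

$$
\nabla G_p(x)=\frac{\varphi(x)}{\|x\|_p^\theta},\qquad\nabla^2G_p(x)=(p-1)\operatorname{diag}(|z_i|^\theta)-\theta\,\varphi(z)\varphi(z)^\top.
$$

Thus the convex function $G_p$ is $(p-1)$-smooth, and $\nabla^2G_p(te_i)=e_ie_i^\top$ for $t\ne0$. In particular $1\le L\le2$. By homogeneity, $L$ is also the best smoothness constant on every ball around the origin.

Suppose that $G_p=Q+R$ on such a ball, with $Q$ and $R$ convex. Then $0\preceq\nabla^2Q\preceq e_ie_i^\top$ for every $i$. Since $d\ge2$, this forces $\nabla^2Q=0$, and so $\varepsilon=1$.

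To bound $\eta(G_p)$, we use the elementary inequality

$$
t\big(1-(t/N)^\theta\big)\le\theta t\ln(N/t)\le\theta(N-t),\qquad0<t\le N.\tag{14}
$$

Fix $x$ and $h\ne0$, and put $N=\max\{\|x+h\|_p,\|x-h\|_p\}\ge\|x\|_p$. The triangle inequality gives

$$
(N-\|x+h\|_p)+(N-\|x-h\|_p)+2(N-\|x\|_p)\le4\|h\|_p\le4\|h\|.\tag{15}
$$

For any $v$, we have $\|\nabla G_p(v)\|\le\|\nabla G_p(v)\|_{p/(p-1)}=\|v\|_p$. By (14), each $v\in\{x,x\pm h\}$ therefore satisfies

$$
\|\nabla G_p(v)-N^{-\theta}\varphi(v)\|=\|\nabla G_p(v)\|\big(1-(\|v\|_p/N)^\theta\big)\le\theta(N-\|v\|_p).
$$

By (15), the second differences of $\nabla G_p$ and of $N^{-\theta}\varphi$ differ by at most $4\theta\|h\|$.

Now fix a coordinate $i$, and put $N_i=\max\{|x_i+h_i|,|x_i-h_i|\}\le N$. For $|t|\le N_i$, inequality (14) gives $|\varphi(t)-N_i^\theta t|\le\theta N_i^\theta(N_i-|t|)$. The linear function $N_i^\theta t$ has zero second difference. So the scalar case of (15) yields

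$$
|\varphi(x_i+h_i)+\varphi(x_i-h_i)-2\varphi(x_i)|\le4\theta N^\theta|h_i|.
$$

The second difference of $N^{-\theta}\varphi$ thus has norm at most $4\theta\|h\|$. Altogether $\eta(G_p)\le8\theta$, and Theorem 1 gives the bound on $\beta_H(G_p)$.

**Part (c).** Let $X$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$, and let $Y$ be uniform on $\{\pm d^{-1/2}\}^d$. Both lie on the unit sphere and have mean zero and covariance $I/d$. Hence $\mathbb EP(X)=\mathbb EP(Y)$ for every polynomial $P$ of degree at most two. On the other hand, $G_p(X)=\frac12$ and $G_p(Y)=\frac12d^{-\theta/p}$. It follows that

$$
\max_{\|x\|\le1}|G_p(x)-P(x)|\ge\frac14\big(1-d^{-\theta/p}\big).
$$

For $\theta=1/\ln d$, the right side equals $\frac14(1-e^{-1/p})\ge\frac14(1-e^{-1/3})>\frac1{15}$. The bound on $\beta_H(G_p)$ is part (b). ∎
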